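\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ltar}{L_{\mathrm{tar}}}
\newcommand{\Lacc}{L_{\mathrm{acc}}}
\newcommand{\Lsep}{L_{\mathrm{sep}}}
\newcommand{\Lfib}{L_{\mathrm{fib}}}

\title{A sharp structural horizon for nonexact finite-state $\eps$-machines}
\author{Claude}
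\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wieczy\'nski proved that two exact finite-state generator $\eps$-machines are isomorphic if they share a block law of length $a+b+d+1$, where $a,b$ are synchronization radii and $d$ is a separation radius. We determine how far this bound extends to machines without synchronizing words. The degree of a generator is the least number of states that remain possible after an observed word, and a set of states attaining this minimum is a fiber. Consider generators of degree at most $\rho$ in which every state can emit a word of length at most $A$ that singles out any prescribed fiber, and in which futures of length $D$ separate the fibers linearly. For all $\rho\ge2$ and $A,D\ge1$, the least block length that identifies these generators over every finite alphabet is exactly $\rho(A+1)+D$. No bound on the state count and no numerical margin is assumed. If $D$ bounds the pairwise separation radius instead, the same value is optimal for $D\ge(\rho-1)(A+1)$ and is within a factor of two of the optimum otherwise. For $\rho,A\ge3$, a horizon of order $\rho A$ is necessary already on two symbols. Two further constructions, on growing alphabets, show that weaker synchronization assumptions give no structural horizon. In one of them, a single symbol synchronizes to each state with arbitrarily small error, yet a continuum of $N$-state machines share their block law of length $(N-1)/2$.
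\end{abstract}

\section{Introduction}\label{sec:introduction}

A stationary ergodic process with finitely many predictive states has a canonical hidden presentation, its $\eps$-machine. Within a given class of machines, one wants to know the shortest block law that determines this presentation. We call its length the optimal horizon of the class. A machine is exact if some finite word reveals its current state. For exact machines, a sufficient horizon can be read from the lengths of the words that reveal and separate states. Many machines are not exact, the simplest being two differently biased coins tossed in turn. We ask how much the horizon must grow when exactness is dropped.

\paragraph{Finite horizons and identifiability.}
Paz's bound states that hidden presentations with $r$ and $s$ states generate the same process if they agree through length $r+s-1$ \cite{Paz}. Wieczy\'nski \cite[Corollary~5.3]{W1} obtained the structural horizon $a+b+d+1$ for two exact $\eps$-machines with target synchronization radii $a,b$ and predictive separation radii at most $d$. On binary context machines it is exponentially shorter than Paz's bound. The same paper asks whether nonexact machines also have a useful structural horizon \cite[Section~7]{W1}.

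\paragraph{Asymptotic synchronization.}
Travers and Crutchfield showed that an observer's mean uncertainty about the state of a nonexact finite-state $\eps$-machine decays exponentially \cite{TC11}. Wieczy\'nski \cite{W2} recently used such decay to obtain identification and stability from blocks of length $L+D+1$, where $D$ is a separation length and $L$ is sufficiently large. That result concerns classes with a bounded number of states, lower bounds on stationary probabilities and positive emission probabilities, and a uniform margin between predictions. The required $L$ depends on these numerical bounds. Our horizon involves three integers and holds for all values of the probabilities.

\paragraph{Automata, minimal rank, and testing.}
Words with a smallest image are the classical substitute for synchronizing words. They underlie the rank of an automaton and the degree of a finite-to-one factor code \cite{KR,LM}. Arguments with chains of subspaces are standard in equivalence testing \cite{Paz,Tzeng} and in the study of synchronizing automata \cite{Kari}. Chow's W-method reaches states, checks their successors, and distinguishes them by continuations \cite{Chow}. Its version for weighted automata requires continuations that separate the whole linear state space \cite{KocsisRot}. Lower bounds in which information has to travel along a path of states go back to Moore \cite{Moore}.

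\paragraph{Current contribution and relation to prior work.}
We work with the smallest sets of states that an observed word can leave possible. We call these sets fibers and their common size the degree. Exact machines are those of degree one. The access radius bounds the length of a word, emitted from any given state, that singles out a prescribed fiber. The fiber separation radius is the future length at which the predictions within each fiber are linearly independent and different fibers span different spaces. For exact machines with full support, these are the two radii of \cite{W1}.

Our main result, Corollary~\ref{cor:optimal}, concerns generators of degree at most $\rho\ge2$ with these radii bounded by $A\ge1$ and $D\ge1$. In the worst case over finite alphabets, their optimal horizon is exactly
\[
  \rho(A+1)+D.
\]
Thus the degree multiplies the synchronization length, while the separation length is paid once. The lower bound is attained by machines with full support. With the pairwise separation radius of \cite{W1} in place of the fiber separation radius, the formula remains exact for $D\ge(\rho-1)(A+1)$. For smaller $D$ we determine that version only within a factor of two.

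The upper bound uses the architecture of the W-method and the concatenation idea of \cite[Lemma~5.1]{W1}. The additional step is a dimension count inside the fibers, which isolates individual states by signed combinations of short histories. The lower bound builds machines in which this count advances as slowly as possible.

On a binary nonexact family, the resulting horizon is $(2\rho-1)(m+1)$, whereas Paz's bound is $\rho2^{m+1}-1$ even when state counts are replaced by Hankel ranks. We also give two obstructions over unrestricted alphabets. The access radius cannot be replaced by the direct analogue of the target synchronization radius, already at degree two. Nor can synchronizing words be replaced by words with a small positive posterior error, even if the permitted error depends on the state count.

Sections~\ref{sec:setting} and~\ref{sec:fibers} introduce the setting and the radii. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the matching bounds. Section~\ref{sec:binary} treats binary machines, and Section~\ref{sec:weaker} gives the two obstructions.

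\section{Generator setting}\label{sec:setting}

We follow the conventions of \cite{W1}. Let $\X$ be a finite alphabet and $\lambda$ the empty word.

\begin{definition}[Generator]
A \emph{finite-state generator $\eps$-machine}, or \emph{generator}, has a finite state set $\Sset$, a probability mass function $e_\sigma$ on $\X$ for each state $\sigma$, and a successor $\delta(\sigma,x)$ whenever $e_\sigma(x)>0$. Its transition graph must be strongly connected, and distinct states must give different probabilities to some finite word. It has \emph{full support} if every $e_\sigma(x)$ is positive.
\end{definition}

The matrix $T^{(x)}$ has entry $e_\sigma(x)$ at $(\sigma,\delta(\sigma,x))$ and zeros elsewhere. For a word $w$, let $T^{(w)}$ be the corresponding product. The stochastic matrix $T=\sum_xT^{(x)}$ is irreducible, so it has a unique stationary row $\pi$, which is positive. The generated process is given by $P(w)=\pi T^{(w)}\one$, and $P_n$ is its restriction to $\X^n$. If $P_n=Q_n$, then $P$ and $Q$ also agree on shorter words.

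Two generators are \emph{isomorphic}, written $G_P\cong G_Q$, if a bijection of their states preserves emissions and successors. We use the theorem of Travers and Crutchfield that two generators of the same stationary process are isomorphic \cite{TC25}.

We identify a state with its unit row. For any row $v\in\R^\Sset$, possibly with negative entries, the \emph{morph} of $v$ is the function $p_v(w)=vT^{(w)}\one$. A word $w$ is \emph{admissible from} $\sigma$ if $p_\sigma(w)>0$, and then $\delta(\sigma,w)$ is the state it reaches. For rows $v,v'$ of the same generator or of two generators, write $v\equiv_hv'$ if their morphs agree on all words of length at most $h$. With each row multiplied by the matrices of its own generator,
\begin{equation}\label{eq:shift}
  v\equiv_hv',\quad |u|\le h
  \qquad\Longrightarrow\qquad
  vT^{(u)}\equiv_{h-|u|}v'T^{(u)}.
\end{equation}

\section{Fibers and structural radii}\label{sec:fibers}

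For $F\subseteq\Sset$, let $Fw=\{\delta(\sigma,w):\sigma\in F,\ p_\sigma(w)>0\}$, and let $\R^F$ be the space of rows supported in $F$. The set $\Sset w$ consists of the states that are possible after observing $w$.

\begin{definition}[Degree and fibers]
The \emph{degree} of a generator is $\min\{|\Sset w|:P(w)>0\}$. A \emph{fiber} is a set $\Sset w$ whose size equals the degree. The generator is \emph{exact} if its degree is one.
\end{definition}

Different fibers may overlap. The following facts are standard.

\begin{lemma}[Motion of fibers]\label{lem:motion}
Let $F$ be a fiber.
\begin{enumerate}
\item[(i)] A word $w$ admissible from one state of $F$ is admissible from all of them. In that case $Fw$ is a fiber, and $v\mapsto vT^{(w)}$ is an isomorphism $\R^F\to\R^{Fw}$ that sends unit rows to positive multiples of unit rows.
\item[(ii)] For all $\sigma\in\Sset$ and $\tau\in F$, some word $w$ admissible from $\sigma$ satisfies $\Sset w=F$ and $\delta(\sigma,w)=\tau$.
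\end{enumerate}
\end{lemma}

\begin{proof}
Write $F=\Sset u$. In (i), the set $Fw=\Sset uw$ is nonempty, so it has at least $|F|$ elements. Hence $\delta(\cdot,w)$ is defined and injective on $F$. In (ii), write $\tau=\delta(\tau_0,u)$ and choose a word $z$ leading from $\sigma$ to $\tau_0$. The set $\Sset zu$ is a nonempty subset of $F$, so it equals $F$ by minimality.
\end{proof}

We may therefore speak of words admissible from a fiber.

\begin{definition}[Structural radii]\label{def:radii}
With $F$ ranging over fibers and $\sigma$ over states, the \emph{target radius} and the \emph{access radius} are
\begin{align*}
  \Ltar&=\max_F\ \min\{|w|:\Sset w=F\},\\
  \Lacc&=\max_{\sigma,F}\ \min\{|w|:\Sset w=F,\ p_\sigma(w)>0\}.
\end{align*}
The \emph{pairwise separation radius} $\Lsep$ is the least $h\ge0$ such that $\sigma\equiv_h\tau$ implies $\sigma=\tau$. The \emph{fiber separation radius} $\Lfib$ is the least $h\ge0$ such that, on words of length at most $h$, the state morphs of each fiber are linearly independent and those of distinct fibers span distinct spaces.
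\end{definition}

The access radius is finite by Lemma~\ref{lem:motion}(ii), and it equals $\Ltar$ under full support. For an exact generator, $\Ltar$ is the target synchronization radius of \cite{W1}, and $\Lfib=\Lsep$ is its predictive separation radius. Proposition~\ref{prop:fib} will show that $\Lfib$ is always finite.

The next lemma is an algebraic counterpart of the asymptotic synchronization theorem of \cite{TC11}.

\begin{lemma}[No invariant subspaces]\label{lem:irreducible}
Suppose that a subspace $V_F\subseteq\R^F$ is given for each fiber $F$, and that $V_FT^{(x)}\subseteq V_{Fx}$ whenever $x$ is admissible from $F$. Then either $V_F=0$ for all $F$ or $V_F=\R^F$ for all $F$.
\end{lemma}

\begin{proof}
Fix $F$. Call a word a \emph{loop} if it is admissible from $F$ and fixes each state of $F$. Every word $w$ admissible from $F$ is a prefix of a loop. Indeed, Lemma~\ref{lem:motion} gives $z$ with $Fwz=F$, and some power of $wz$ induces the identity permutation.

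We claim that distinct $\sigma,\tau\in F$ give different probabilities to some loop. Suppose otherwise, and put $r(w)=p_\sigma(w)/p_\tau(w)$ for $w$ admissible from $F$. If $w$ and $w'$ induce the same map on $F$ and $wz$ is a loop, then $w'z$ is a loop too, and
\[
  r(w)=\frac{p_{\delta(\tau,w)}(z)}{p_{\delta(\sigma,w)}(z)}=r(w').
\]
Thus $r$ takes finitely many values. Moreover,
\[
  r(w)=\sum_x e_{\delta(\tau,w)}(x)\,r(wx),
\]
where $x$ ranges over the symbols admissible from $Fw$. If $w$ maximizes $r$, then so do all its admissible extensions, one of which is a loop. Hence $\max r=1$, and similarly $\min r=1$. This gives $p_\sigma=p_\tau$, a contradiction.

Loops therefore act on $\R^F$ by diagonal matrices that separate the coordinates. The algebra they generate contains every coordinate projection. If $V_F\ne0$, it follows that $V_F$ contains a unit row. By Lemma~\ref{lem:motion}(ii), every $V_{F'}$ then contains all unit rows of $\R^{F'}$.
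\end{proof}

\begin{proposition}[Comparison of separation radii]\label{prop:fib}
A generator of degree $\rho$ satisfies
\[
  \Lfib\le\max\{\Lsep,\ (\rho-1)(\Lacc+1)\}.
\]
\end{proposition}

\begin{proof}
We may assume $\rho\ge2$. Put $a=\Lacc$, and let $h$ be the stated maximum.

\emph{Independence.}
The spaces $K_F(j)=\{v\in\R^F:v\equiv_j0\}$ decrease with $j$, and $\dim K_F(0)=\rho-1$. Suppose that $\dim K_F(j)\le k$ for all $F$, where $1\le k\le\rho-1$. If $\dim K_F(j+1)=k$ for all $F$, then $K_F(j+1)=K_F(j)$ for all $F$. By \eqref{eq:shift}, these spaces would contradict Lemma~\ref{lem:irreducible}. Hence some fiber $F_*$ has $\dim K_{F_*}(j+1)\le k-1$.

Each fiber $F$ is carried to $F_*$ by a word of length at most $a$, and this word maps $K_F(j+1+a)$ injectively into $K_{F_*}(j+1)$. Thus all the dimensions are at most $k-1$ at length $j+1+a$. After $\rho-1$ such rounds we obtain
\begin{equation}\label{eq:kernels}
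  K_F(h)=0\ \text{ for all }F,
  \qquad
  K_{F_*}(h-a)=0\ \text{ for some }F_*.
\end{equation}

\emph{Distinct spans.}
Suppose that the morphs of $F_1$ and $F_2$ have the same span through length $h$. For $\sigma\in F_1$, choose $v\in\R^{F_2}$ with $\sigma\equiv_hv$. Choose $u$ admissible from $\sigma$ with $|u|\le a$ and $\Sset u=F_*$. Then $(\sigma-v)T^{(u)}\in K_{F_*}(h-a)=0$, so $vT^{(u)}$ is a nonzero multiple of a unit row. By Lemma~\ref{lem:motion}(i), $v=c\tau$ for some scalar $c$ and some $\tau\in F_2$. The empty word gives $c=1$, and $h\ge\Lsep$ gives $\tau=\sigma$. Hence $F_1\subseteq F_2$, and the fibers are equal.
\end{proof}

\section{A structural horizon without exact synchronization}\label{sec:upper}

No history isolates a state of a nonexact generator. Signed combinations of short histories can do so.

\begin{lemma}[Spanning one fiber]\label{lem:span}
For a generator of degree $\rho$ and access radius $a$, put
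\begin{equation}\label{eq:kappa}
  \kappa=\max\{a,\ (\rho-1)(a+1)\}.
\end{equation}
There is a fiber $F_0$ with $\R^{F_0}\subseteq\operatorname{span}\{\pi T^{(w)}:|w|\le\kappa\}$.
\end{lemma}

\begin{proof}
Let $V_F(j)=\R^F\cap\operatorname{span}\{\pi T^{(w)}:|w|\le j\}$. Each fiber is $\Sset w$ for some $|w|\le a$, so $\dim V_F(a)\ge1$ for all $F$. This settles $\rho=1$.

Suppose that $\dim V_F(j)\ge k$ for all $F$, where $1\le k<\rho$. If $\dim V_F(j+1)=k$ for all $F$, then
\[
  V_F(j)T^{(x)}\subseteq V_{Fx}(j+1)=V_{Fx}(j)
\]
for every admissible $x$, contrary to Lemma~\ref{lem:irreducible}. Hence some fiber has dimension at least $k+1$ at length $j+1$. Access words carry this space injectively to every other fiber, so all fibers have dimension at least $k+1$ at length $j+1+a$. By induction, some fiber has dimension at least $k+1$ at length $k(a+1)$. Take $k=\rho-1$.
\end{proof}

\begin{theorem}[Pairwise structural horizon]\label{thm:upper}
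Let $G_P$ and $G_Q$ be generators over the same alphabet, where $G_P$ has degree $\rho$ and $G_Q$ has degree at most $\rho$. Put
\[
  a=\Lacc(G_P),\qquad b=\Lacc(G_Q),\qquad d=\Lfib(G_P),
\]
and define $\kappa$ by \eqref{eq:kappa}. If $P_n=Q_n$ for some $n\ge\kappa+b+d+1$, then $G_P\cong G_Q$.
\end{theorem}

\begin{proof}
\emph{Fiber alignment.}
Take the fiber $F_0$ of $G_P$ from Lemma~\ref{lem:span}. Express each unit row of $\R^{F_0}$ as a combination of the rows $\pi_PT_P^{(w)}$ with $|w|\le\kappa$, and form the same combination of the rows $\pi_QT_Q^{(w)}$. Since $\pi_P\equiv_n\pi_Q$, this defines a linear map $\Lambda:\R^{F_0}\to\R^{\Sset_Q}$ with
\[
  v\equiv_{b+d+1}v\Lambda.
\]

Write $F_0=\Sset_Pu$ with $|u|\le a$. Then $Q(u)=P(u)>0$, so we may fix $\tau\in\Sset_Qu$. Given a fiber $E$ of $G_Q$, choose $z$ admissible from $\tau$ with $|z|\le b$ and $\Sset_Qz=E$. As $|uz|\le n$, we have $P(uz)=Q(uz)>0$. Thus $z$ is admissible from $F_0$, and $f(E)=F_0z$ is a fiber of $G_P$.

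By Lemma~\ref{lem:motion}(i), the rule $vT_P^{(z)}\mapsto v\Lambda T_Q^{(z)}$ defines a linear map $\R^{f(E)}\to\R^E$. It preserves morphs through length $d+1$. It is injective because the morphs of $f(E)$ are independent at length $d$. Since $|E|\le\rho$, it is bijective. Its inverse $M_E:\R^E\to\R^{f(E)}$ satisfies
\begin{equation}\label{eq:aligned}
  v\equiv_{d+1}vM_E,\qquad v\in\R^E.
\end{equation}

\emph{Transitions.}
By \eqref{eq:aligned} at length one and the bijectivity of $M_E$, the same symbols are admissible from $E$ and from $f(E)$. For such a symbol $x$ and every $v\in\R^E$,
\[
  vM_ET_P^{(x)}\ \equiv_d\ vT_Q^{(x)}\ \equiv_d\ vT_Q^{(x)}M_{Ex}.
\]
As $v$ varies, the first row ranges over $\R^{f(E)x}$ and the last over $\R^{f(Ex)}$. These two fibers of $G_P$ thus have the same span of morphs through length $d$, so they coincide. Independence within that fiber gives
\[
  vM_ET_P^{(x)}=vT_Q^{(x)}M_{Ex}.
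\]
Induction on $|w|$, simultaneously for all $E$ and $v$, now yields $p_v(w)=p_{vM_E}(w)$ for every word $w$.

\emph{Stationary laws.}
Let $v$ be a unit row of $\R^E$ and put $v'=vM_E$. The entries of $v'$ sum to one. Summing over all prefixes of length $j$ gives
\[
  vT_Q^{\,j}T_Q^{(w)}\one=v'T_P^{\,j}T_P^{(w)}\one.
\]
The Ces\`aro averages of the powers of an irreducible stochastic matrix converge to $\one\pi$. Averaging over $j$ therefore gives $Q(w)=P(w)$ for every $w$. Hence the generators are isomorphic.
\end{proof}

For exact generators with full support, $\kappa=a$ and the theorem returns the horizon $a+b+d+1$ of \cite{W1}.

\begin{definition}[Optimal horizons]
Let $h_{\mathrm{fib}}(\rho,A,D)$ be the least $n$ such that, over every finite alphabet, $P_n=Q_n$ implies $G_P\cong G_Q$ for all generators of degree at most $\rho$ with $\Lacc\le A$ and $\Lfib\le D$. Define $h_{\mathrm{sep}}(\rho,A,D)$ in the same way with $\Lsep\le D$ in place of $\Lfib\le D$.
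\end{definition}

\begin{corollary}[Uniform identifiability]\label{cor:upper}
For $\rho\ge2$ and $A,D\ge0$,
\begin{align*}
  h_{\mathrm{fib}}(\rho,A,D)&\le\rho(A+1)+D,\\
  h_{\mathrm{sep}}(\rho,A,D)&\le\rho(A+1)+\max\{D,\ (\rho-1)(A+1)\}.
\end{align*}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper}, taking $G_P$ to be the generator of larger degree. Since $\rho\ge2$, we have $\kappa\le(\rho-1)(A+1)$, even if both generators are exact. This gives the first bound, and Proposition~\ref{prop:fib} gives the second.
\end{proof}

\section{Move-to-front machines}\label{sec:lower}

We now match the upper bound. The machines carry a hidden label in $\{1,\dots,\rho\}$. A test takes $A+1$ symbols, gives evidence about one label, and moves that label to the front. The last two labels therefore stay equally likely until $\rho-1$ tests have occurred. The two machines differ in one command, which in one of them exchanges these two labels after a delay. A normalization of Doob type makes every label affect the very next symbol without speeding up the tests.

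\begin{theorem}[A pair attaining the horizon]\label{thm:lower}
Let $\rho\ge2$, $A,D\ge1$, and $n=\rho(A+1)+D$. On an alphabet of $2\rho+D+3$ symbols, there are two full-support generators of degree $\rho$ with
\[
  \Lacc\le A,\qquad \Lsep\le D,\qquad \Lfib\le D,
\]
such that $P_{n-1}=Q_{n-1}$ and $P_n\ne Q_n$.
\end{theorem}

\begin{proof}
\emph{Transitions.}
Let $C=(\{1,\dots,\rho\}\times\{-1,1\})\cup\{\dagger\}$ be the set of commands. The \emph{base states} are a root $o$, counters $(c,j)$ with $c\in C$ and $1\le j\le A$, and delay states $[j]$ with $1\le j<D$. A state is a pair $(y,t)$ of a base state and a label $t\in\{1,\dots,\rho\}$. The alphabet consists of the $q=2\rho+D+3$ symbols
\[
  s_c\ (c\in C),\qquad r_j\ (1\le j<D),\qquad z_+,\qquad z_-,\qquad\star.
\]
The symbols $s_c$, $r_j$, and $z_\pm$ keep the label and reset the base state to $(c,1)$, $[j]$, and $o$, respectively.

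Let $m_k$ be the permutation that sends $k$ to $1$, sends $t<k$ to $t+1$, and fixes $t>k$. Let $t\mapsto\bar t$ exchange $\rho-1$ and $\rho$, and read $([0],t)$ as $(o,\bar t)$. The symbol $\star$ acts by
\begin{align*}
  (o,t)&\mapsto(o,t),&
  ([j],t)&\mapsto([j-1],t),\\
  ((c,j),t)&\mapsto((c,j+1),t)\quad(j<A),&
  (((k,\alpha),A),t)&\mapsto(o,m_k(t)).
\end{align*}
The remaining rule is the only difference between the two machines:
\[
  ((\dagger,A),t)\mapsto
  \begin{cases}
    (o,t)&\text{in }G_P,\\
    ([D-1],t)&\text{in }G_Q.
  \end{cases}
\]
Given the base state, each symbol determines the next base state and permutes the labels.

\emph{Probabilities.}
Choose distinct numbers $\gamma_y\in(0,1)$ for the counters, and put $\gamma_y=0$ for the other base states. Give every edge the weight $W(\sigma,x)=1/q$, except that
\[
  W((y,t),z_\pm)=\frac{1\pm\gamma_y}{q},
  \qquad
  W\bigl((((k,\alpha),A),k),\star\bigr)=\frac{1+\alpha/2}{q}.
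\]
Define a positive function on states by
\[
  g\bigl(((k,\alpha),j),k\bigr)=1+\frac{\alpha}{2}\,q^{-(A+1-j)},
  \qquad g=1\text{ elsewhere}.
\]
In the sum $\sum_xW(\sigma,x)g(\delta(\sigma,x))$, the symbols other than $\star$ contribute $(q-1)/q$, since opposite signs cancel. Adding the term for $\star$ gives $g(\sigma)$ in every case. Hence
\[
  e_\sigma(x)=W(\sigma,x)\,\frac{g(\delta(\sigma,x))}{g(\sigma)}
\]
is a positive probability mass function.

Let $\mu$ be the stationary law of the base state when the symbols are independent and uniform. In both machines $\mu(c,j)=q^{-j}$, because this counter is occupied exactly after a suffix $s_c\star^{j-1}$. The row $\nu(y,t)=\mu(y)/\rho$ is invariant under the uniform weights $1/q$, since labels are permuted. It is also invariant under $W$. Indeed, the exceptional weights come in pairs with opposite deviations, a common target, and sources of equal $\nu$-mass. Opposite signs also give $\sum_\sigma\nu(\sigma)g(\sigma)=1$. Thus $\pi(\sigma)=\nu(\sigma)g(\sigma)$ is stationary for the emissions $e$. With $W^{(w)}$ the product of the weight matrices along $w$, the factors $g$ telescope, and the probability of $w$ is
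\begin{equation}\label{eq:gibbs}
  \nu W^{(w)}g.
\end{equation}

\emph{Degree and radii.}
For $t\le\rho-2$, identify all states $([j],t)$ with $(o,t)$. This respects emissions and successors, so it leaves the process unchanged. We check that the resulting machines are generators with the stated radii.

The words $s_c\star^{j-1}$, $r_j$, and $z_+$ have length at most $A$, keep the label, and reset to any prescribed base state. The word $s_{(\rho,1)}\star^A$ permutes the labels cyclically. Hence both graphs are strongly connected. Each set $F_y=\{(y,t):1\le t\le\rho\}$ has $\rho$ elements, and every image $\Sset w$ is a union of such sets. The degree is therefore $\rho$, the fibers are the sets $F_y$, and $\Lacc\le A$.

For a state $\sigma=(y,t)$,
\begin{equation}\label{eq:read}
  e_\sigma(s_{(k,1)})-e_\sigma(s_{(k,-1)})=\frac{\one\{t=k\}}{q^{A+1}g(\sigma)},
  \qquad
  \frac{e_\sigma(z_+)}{e_\sigma(z_-)}=\frac{1+\gamma_y}{1-\gamma_y}.
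\end{equation}
So the emission law determines the label and any counter. The only distinct states left to separate are $([j],t)$ and $(y,t)$, where $t\ge\rho-1$ and $y$ is $o$ or $[j']$ with $j'>j$. Both emit $\star^j$ with probability $q^{-j}$ and then have different labels. They are thus separated at length $j+1\le D$. This proves that the states are distinct and that $\Lsep\le D$.

The first formula in \eqref{eq:read} makes the morphs of each fiber independent at length one. It also shows that if $\sigma\equiv_Dv$ with $v\in\R^{F_y}$, then $v$ is supported on the state of $F_y$ with the same label as $\sigma$. Its coefficient is one, so that state is $\sigma$. Hence distinct fibers have distinct spans, and $\Lfib\le D$.

\emph{Agreement through length $n-1$.}
We evaluate \eqref{eq:gibbs} from left to right, using the states before identification. Call a row \emph{balanced} if its entries depend neither on the label nor on the sign $\alpha$ of a counter. The row $\nu$ is balanced. On a balanced row, $W^{(\star)}$ acts as if all its weights were $1/q$, and the result is balanced. Therefore $\nu W^{(\star^i)}$ is balanced, has total mass $q^{-i}$, and has the same counter entries in both machines. In particular, $P(\star^i)=Q(\star^i)=q^{-i}$.

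The first symbol other than $\star$ concentrates the row on one base state. The resulting vector of label weights is constant. Its value depends only on the preceding total mass and counter entries, so it is the same in both machines. From then on, each row is a vector $v\in\R^\rho$ carried by one base state. The two base states agree, except that $G_Q$ may be in a delay state while $G_P$ is at $o$. These states have the same edge weights and have $g=1$.

Apart from scalar factors common to both machines, $v$ changes only at the end of an occurrence of one of the following words.
\begin{enumerate}
\item[(a)] A \emph{test} $s_{(k,\alpha)}\star^A$ multiplies $v_k$ by $1+\alpha/2$ and moves this coordinate to the front.
\item[(b)] A word $r_j\star^j$ exchanges the last two coordinates.
\item[(c)] The word $s_\dagger\star^{A+D-1}$ exchanges the last two coordinates in $G_Q$ only.
\end{enumerate}
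After a test, each coordinate $t\ge2$ equals the former coordinate $t$ or $t-1$. By induction, as long as $i\le\rho-2$ tests have occurred, the last $\rho-i$ coordinates are equal and exchanges have no effect. The two vectors can thus differ only after $\rho-1$ tests and a later occurrence of (c). These occurrences are disjoint, since each contains exactly one symbol other than $\star$, at its start. Their total length is
\[
  (\rho-1)(A+1)+(A+D)=n-1.
\]
If the vectors first differ at the last symbol of a word, then both base states are $o$ and the vectors have the same sum. The values of \eqref{eq:gibbs} still agree. Hence $P_{n-1}=Q_{n-1}$.

\emph{Disagreement at length $n$.}
After $(s_{(\rho,1)}\star^A)^{\rho-1}s_\dagger\star^{A+D-1}$, the vector in $G_P$ is a positive multiple of $(\frac32,\dots,\frac32,1)$. In $G_Q$ it is the same vector with the last two coordinates exchanged. Appending $s_{(\rho,1)}$ gives a word of length $n$ and probability
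\[
  \frac1q\Bigl(\sum_tv_t+\frac12q^{-A}v_\rho\Bigr),
\]
which differs between the machines.
\end{proof}

Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} give the main result.

\begin{corollary}[The optimal horizon]\label{cor:optimal}
For all $\rho\ge2$ and $A,D\ge1$,
\[
  h_{\mathrm{fib}}(\rho,A,D)=\rho(A+1)+D.
\]
If $D\ge(\rho-1)(A+1)$, then $h_{\mathrm{sep}}(\rho,A,D)$ has the same value. Otherwise
\[
  \rho(A+1)+D\ \le\ h_{\mathrm{sep}}(\rho,A,D)\ \le\ (2\rho-1)(A+1).
\]
All three statements remain true if the classes are restricted to generators with full support.
\end{corollary}

\section{Binary nonexact machines}\label{sec:binary}

We first add a hidden phase to the context machines of \cite[Section~6]{W1}. Fix $m\ge1$ and $\rho\ge2$. The states are the pairs $(u,t)\in\{0,1\}^m\times\Z_\rho$, with
\[
  \delta((u,t),x)=(u_2\cdots u_mx,\ t+1),\qquad e_{(u,t)}(1)=p_{u,t},
\]
where the numbers $p_{u,t}\in(0,1)$ are pairwise distinct.

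\begin{proposition}[Cyclic context machines]\label{prop:context}
This machine is a generator of degree $\rho$ with $\Lacc=m$ and $\Lsep=1$. Its Hankel matrix $(P(uv))_{u,v}$ has rank $\rho2^m$.
\end{proposition}

\begin{proof}
Any state $(u,t)$ is reached by a word of suitable length ending in $u$, and the emissions are distinct. A word of length at least $m$ ending in $u$ has image $\{u\}\times\Z_\rho$, and shorter words have larger images. This gives the degree and the radii.

The fibers cover the state set, so the rows $\pi T^{(w)}$ span $\R^\Sset$ by Lemmas~\ref{lem:span} and~\ref{lem:motion}. Suppose that a row $v$ has zero morph. For $|w|=m$, the row $vT^{(w)}$ is supported in a fiber and has zero morph, so it vanishes by Proposition~\ref{prop:fib}. Hence $vT^m=0$. As in \cite[Proposition~6.1]{W1}, permuting rows and columns splits $T$ into $2\times2$ blocks, here with determinants $p_{1z,t}-p_{0z,t}\ne0$. Thus $v=0$, and the Hankel rank equals the state count.
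\end{proof}

For two such machines, Paz's bound is $\rho2^{m+1}-1$, whether computed from state counts or from Hankel ranks. Corollary~\ref{cor:upper} gives $(2\rho-1)(m+1)$ among all generators with the same bounds on the degree and the radii. The exponential improvement over Paz's formula found in \cite{W1} therefore survives the loss of exactness.

We next show that the product of degree and access radius is needed on two symbols. We use a consequence of Hermite's cotangent identity \cite{Johnson}, with a direct proof.

\begin{lemma}[Cotangent averages]\label{lem:cot}
Let $\xi_t=\cot(\pi(t+\frac12)/\rho)$ for $t\in\Z_\rho$. For $J\subseteq\Z_\rho$, the sum $\sum_t\prod_{j\in J}\xi_{t+j}$ depends only on $|J|$.
\end{lemma}

\begin{proof}
Put $\zeta=e^{2\pi i/\rho}$, $z_t=e^{\pi i(2t+1)/\rho}$, and $\chi_t=(1-z_t)^{-1}=(1+i\xi_t)/2$. For nonempty $J$, partial fractions give
\[
  \prod_{j\in J}\frac1{1-\zeta^jz}=\sum_{j\in J}\frac{c_j}{1-\zeta^jz},
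\]
and $z=0$ shows that $\sum_jc_j=1$. Substituting $z=z_t$ and summing gives $\sum_t\prod_{j\in J}\chi_{t+j}=\sum_t\chi_t$. Now expand each $\xi_{t+j}=-i(2\chi_{t+j}-1)$.
\end{proof}

\begin{theorem}[A binary lower bound]\label{thm:binary}
For $\rho,A\ge3$, there are two nonisomorphic full-support binary generators of degree $\rho$, with $\Lacc\le A$ and $\Lsep=1$, that have the same block law of length $(\rho-1)(A-1)$.
\end{theorem}

\begin{proof}
\emph{Construction.}
Put $m=A-2$ and $\X=\{-1,1\}$. For a base state $y\in\{-m,\dots,m\}$, define
\[
  \bigl(y*x,\ \beta_y(x)\bigr)=
  \begin{cases}
    \bigl(y+x,\ \frac{|y|+1}{|y|+2}\bigr)&\text{if }xy\ge0,\\[3pt]
    \bigl(x,\ \frac1{|y|+2}\bigr)&\text{if }xy<0.
  \end{cases}
\]
Then $\sum_x\beta_y(x)=1$ and $\sum_x\beta_y(x)(y*x)=y$. For small $\theta>0$, we may therefore give the state $(y,t)$, $t\in\Z_\rho$, the positive emission law
\[
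  e_{(y,t)}(x)=\beta_y(x)\,\frac{1+\theta\xi_t\,(y*x)}{1+\theta\xi_t\,y}.
\]
Its successor is $(y*x,t)$ if $|y*x|\le m$. Otherwise we call the step a \emph{return}, and the successor is $(0,t+1)$ in $G_P$ and $(0,t-1)$ in $G_Q$.

\emph{Degree and radii.}
The word $(-x)x^j$ resets the base state to $jx$ for $1\le j\le m$, and to $0$ for $j=m+1$. Returns rotate the labels. Hence both graphs are strongly connected, the fibers are the sets $\{y\}\times\Z_\rho$, and $\Lacc\le m+2$. The numbers $\beta_y(1)$ are distinct, so for small $\theta$ different base states have different emissions. For fixed $y$, the ratio $e_{(y,t)}(1)/e_{(y,t)}(-1)$ is a nonconstant fractional linear function of $\xi_t$, and the $\xi_t$ are distinct. Thus $\Lsep=1$. An isomorphism would preserve emissions and so be the identity. This is impossible, since $t+1\ne t-1$ in $\Z_\rho$.

\emph{Block laws.}
Let $\mu$ be the stationary law of the base chain with probabilities $\beta$. It satisfies $\mu(-y)=\mu(y)$. In both machines
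\[
  \pi(y,t)=\mu(y)(1+\theta\xi_ty)/\rho.
\]
Indeed, the flow along an edge is then $\mu(y)\beta_y(x)(1+\theta\xi_t(y*x))/\rho$. This gives stationarity at $y\ne0$, and at $y=0$ the terms in $\theta$ from the two returns cancel.

Suppose that the base path from $y$ along $w$ has probability $\beta_y(w)$ and makes $k$ returns. Telescoping gives
\[
  \sum_t\pi(y,t)p_{(y,t)}(w)
  =\frac{\mu(y)\beta_y(w)}{\rho}\sum_t\prod_{j=0}^{k}\bigl(1+\theta c_j\xi_{t\pm j}\bigr),
\]
with the plus sign for $G_P$ and the minus sign for $G_Q$. Here $c_0,\dots,c_{k-1}\in\{\pm(m+1)\}$ record the returns and $c_k$ is the final base state. Returns are at least $m+1$ steps apart, so $|w|\le(\rho-1)(m+1)$ implies $k\le\rho-1$. The residues $0,\dots,k$ are then distinct. After expanding the product, Lemma~\ref{lem:cot} shows that the sign does not matter. Summing over $y$ gives $P(w)=Q(w)$.
\end{proof}

\section{Weaker synchronization assumptions}\label{sec:weaker}

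For exact generators, the theorem of \cite{W1} needs only the target radius, with no assumption on the support. This fails at degree two.

\begin{proposition}[The target radius gives no horizon]\label{prop:target}
For every $A\ge1$, there are two nonisomorphic generators over a common finite alphabet, with $10A+2$ states, degree two, and $\Ltar=\Lsep=\Lfib=1$, such that $P_{A+2}=Q_{A+2}$.
\end{proposition}

\begin{proof}
Take the pair from Theorem~\ref{thm:lower} with $\rho=2$ and $D=1$. It has $5A+1$ base states, and the two machines have the same base transitions and the same row $\nu$. On each edge leaving the base state $y$, replace the symbol $x$ by the new symbol $(y,x)$. Every symbol now determines the next base state, so the fibers are still the sets $F_y$ and $\Ltar=1$. Distinct fibers emit disjoint sets of symbols. Together with \eqref{eq:read}, this gives $\Lsep=\Lfib=1$. The two processes differ, because deleting the first coordinates recovers the original pair.

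A nonempty word of positive probability spells a base path. Its probability is computed by \eqref{eq:gibbs} from a constant vector on the two labels of the initial base state. This vector stays constant until a step from some counter $((k,\alpha),A)$ reads $\star$. The machines can differ only after a later occurrence of $s_\dagger\star^A$, which requires at least $A+2$ symbols in total. As before, an exchange at the last symbol does not affect the probability.
\end{proof}

Another natural relaxation is to allow a small error in the synchronizing words. Say that a positive-probability word $w$ \emph{$\eta$-synchronizes to} $\sigma$ if the posterior probability $(\pi T^{(w)})_\sigma/P(w)$ is at least $1-\eta$. Suppose that $\Lsep=1$ and that every state has such a word of length one. For $\eta=0$, blocks of length four identify these generators \cite{W1}. For every $\eta>0$, the optimal horizon grows linearly with the state count.

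\begin{theorem}[Approximate synchronization gives no horizon]\label{thm:approx}
Let $N=2k+1\ge3$ and $\eta>0$. On an alphabet of $N+3$ symbols, there is a continuum of pairwise nonisomorphic full-support generators with $N$ states and the same block law of length $k$. Each has $\Lsep=1$ and Hankel rank $N$, and for each of its states some single symbol $\eta$-synchronizes to that state.
\end{theorem}

\begin{proof}
\emph{Construction.}
Put $\omega=2\pi/N$. The machine $G_\phi$ has as states the points $\phi+j\omega$, $j\in\Z_N$, of the circle. Fix a small $c\ge0$. For each $j\in\Z_N$, a symbol $r_j$ has probability $c$ and rotates the state by $j\omega$. Two symbols $+$ and $-$ rotate it by $\pm2\omega$ and have probabilities
\[
  e_\pm(\theta)=c+\tfrac18\bigl(\cos(\omega/2)-\cos(\theta\pm\omega/2)\bigr)
\]
at the state $\theta$. A last symbol fixes the state and takes the remaining probability, which is at least $\frac12-(N+2)c$.

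\emph{Synchronization and separation.}
First let $c=\phi=0$. On the states $j\omega$, $0\le j<N$, both $e_\pm$ are nonnegative. The function $e_+$ vanishes exactly at $j=0,N-1$, and $e_-$ vanishes exactly at $j=0,1$. So the state $0$ is absorbing. It is reached from every even $j$ by repeating $-$, and from every odd $j$ by repeating $+$. The only stationary law is the point mass at $0$.

Limits of stationary laws are stationary for the limiting matrix. We may therefore fix $c>0$, and then $0<\phi_0<\omega/2$, such that for $|\phi|<\phi_0$ all emissions are positive and the state $\phi$ has stationary mass at least $1-\eta$. The probability of $r_j$ does not depend on the state, so $r_j$ $\eta$-synchronizes to $\phi+j\omega$. The symbols $r_j$ also give strong connectivity.

Since $\sin\omega\ne0$, the pair $(e_+(\theta),e_-(\theta))$ determines the point $\theta$ of the circle. Hence $\Lsep=1$, and the machines $G_\phi$ are pairwise nonisomorphic. Every symbol permutes the states, so the state set is the only fiber. Lemma~\ref{lem:span} and Proposition~\ref{prop:fib} then give Hankel rank $N$.

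\emph{Block laws.}
The transition matrix of each $G_\phi$ is the restriction to its states of the operator
\[
  (\mathcal Tf)(\theta)=f(\theta)+c\sum_j\bigl(f(\theta+j\omega)-f(\theta)\bigr)
  +\sum_\pm e_\pm(\theta)\bigl(f(\theta\pm2\omega)-f(\theta)\bigr).
\]
Let $V$ be the $N$-dimensional space of trigonometric polynomials of degree at most $k$. The operator $\mathcal T$ changes frequencies by at most one. Since $2k\omega=2\pi-\omega$, the coefficient of $e^{i(k+1)\theta}$ in $\mathcal Te^{ik\theta}$ is
\[
  -\frac1{16}\sum_\pm e^{\pm i\omega/2}\bigl(e^{\mp i\omega}-1\bigr)=0.
\]
Complex conjugation handles the frequency $-k$. Thus $\mathcal TV\subseteq V$.

Evaluation at the $N$ states of $G_\phi$ is an isomorphism on $V$, and it turns $\mathcal T|_V$ into an irreducible stochastic matrix. Hence there is exactly one linear functional $\ell$ on $V$ with $\ell\circ\mathcal T=\ell$ and $\ell(1)=1$. For every $\phi$, the stationary expectation of $G_\phi$ is such a functional, so it equals $\ell$. Finally, $\theta\mapsto p_\theta(w)$ is a product of $|w|$ trigonometric polynomials of degree at most one, none depending on $\phi$. For $|w|\le k$ it lies in $V$, and so its stationary expectation does not depend on $\phi$.
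\end{proof}

The differences $e_\pm(\theta)-e_\pm(\theta')$ do not involve $c$. For fixed $N$, the margin between the predictions of distinct states therefore stays bounded below as $\eta\to0$. The quantities that degenerate are the smallest stationary and emission probabilities, which the classes of \cite{W2} keep away from zero.

Theorem~\ref{thm:approx} forces a horizon of at least $(N+1)/2$. The next bound gives $N+1$ for $N$-state generators with the same synchronization property when $\eta<1/2$, so the construction is optimal within a factor of two.

\begin{proposition}[A bound from approximate synchronization]\label{prop:approx}
Let $\eta<1/2$, and suppose that every state of $G_P$ has an $\eta$-synchronizing word of length at most $a$. If $G_Q$ has $s$ states and $P_{a+s}=Q_{a+s}$, then $G_P\cong G_Q$.
\end{proposition}

\begin{proof}
The posteriors of these words form a strictly diagonally dominant matrix. Hence the rows $\pi_PT_P^{(u)}$ with $|u|\le a$ span $\R^{\Sset_P}$. As in Paz's argument, the spaces $\operatorname{span}\{T_Q^{(z)}\one:|z|\le j\}$ increase strictly until they stabilize, so they stabilize by $j=s-1$. For each word $w$ of length $s$, there are thus coefficients with
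\[
  Q(uw)=\sum_{|z|<s}c_{w,z}\,Q(uz)\qquad\text{for all }u.
\]
The law $P$ satisfies this relation for $|u|\le a$, and hence for all $u$ by spanning. Induction on the word length gives $P=Q$.
\end{proof}

\section{Discussion and future research}\label{sec:discussion}

The structural approach of \cite{W1} extends to all finite-state generators once states are replaced by fibers and the target radius by the access radius. For degree at most $\rho\ge2$ and radii at most $A,D\ge1$, the optimal horizon over all finite alphabets is $\rho(A+1)+D$. Asymptotic synchronization enters only through Lemma~\ref{lem:irreducible}, so its rate plays no role. Theorem~\ref{thm:approx} shows that a small posterior error alone cannot take the place of this structure.

\paragraph{Small pairwise separation radii.}
For $D<(\rho-1)(A+1)$, we have not determined $h_{\mathrm{sep}}$ exactly. By Theorem~\ref{thm:upper}, a pair needing more than $\rho(A+1)+D$ symbols must contain a machine with $\Lfib>D\ge\Lsep$.

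\paragraph{Fixed alphabets.}
The alphabet in Theorem~\ref{thm:lower} is independent of $A$ but grows with $\rho$ and $D$. On two symbols, with $\Lsep=1$ and $\rho,A\ge3$, our results place the optimal horizon between $(\rho-1)(A-1)+1$ and $(2\rho-1)(A+1)$. The leading constant remains open.

\paragraph{Stability.}
All results here concern exactly known block laws. The signed combinations in Lemma~\ref{lem:span} may have large coefficients. Bounding them on the classes of \cite{W2} would be a first step toward explicit stability estimates at the present horizon.

\end{document}
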